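# Nonlinear Density Estimates Gain at Most Half a Derivative over Linear Ones in Wahba's Orthogonal Series Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the densities whose coefficients in a complete orthonormal system satisfy $\sum\nu^{2m}f_\nu^2\le\theta$, where $m>1/2$ and the associated reproducing kernel is bounded. Wahba showed that a linear estimate has integrated mean square error $O(n^{-2m/(2m+1)})$ on this class, and asked whether that rate is best possible. We find all the pairs of minimax exponents that can occur. If the class has more than one member, the best exponent is $2m/(2m+d)$ for linear estimates and $2p/(2p+d)$ for arbitrary estimates, where $0\le d\le1$ and $m\le p\le m+\frac12$. Every such pair $(d,p)$ occurs for some system on an interval.

The bound on $p$ comes from an inequality valid for every convex class of densities and every $N$-dimensional affine target under squared error. Multiply each minimax risk by its sample size. Then the linear risk at size $n$ is at most $1+o(1)$ times the unrestricted risk at any size much larger than $nN\log n$. The order $nN\log n$ cannot be reduced in general. It follows that on every uniformly bounded convex class with Kolmogorov widths decreasing faster than each $\exp(-C\log^2N)$, linear estimates attain the exact minimax constant along a set of sample sizes of logarithmic density one.

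## 1. Introduction and statement of results.

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on a $\sigma$-finite measure space $T$. Let $\{\phi_\nu\}$ be a complete orthonormal sequence in $L_2(T)$, and write $f_\nu=\int f\phi_\nu$. Fix $m>1/2$, assume that

$$\sum_{\nu=1}^\infty \nu^{-2m}\phi_\nu^2(t)\le M_0<\infty,\qquad t\in T, \tag{1.1}$$

and set

$$F(m,\theta)=\Big\{f\in L_2(T):\ f\ge0,\ \int f=1,\ \|f\|_m^2=\sum\nu^{2m}f_\nu^2\le\theta\Big\}.$$

For the trigonometric system, $m$ counts derivatives. Wahba [16, Section 6] proved that her smoothed series estimate has integrated mean square error $O(n^{-2m/(2m+1)})$ on this class, whatever $T$ and $\{\phi_\nu\}$ may be. She asked whether this is the best, or nearly the best, rate.

There are two reasons why it might not be. The first is that the empirical coefficients may have small variances, which a linear estimate can exploit. The second is positivity. Wahba motivates her estimate by a Gaussian prior that she calls "phoney", since its sample functions may be negative. The class $F(m,\theta)$ is an ellipsoid cut by the cone $f\ge0$, and a nonlinear estimate may be able to exploit the cut. We determine how much each effect can be worth.

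Call an estimate *linear* if it has the form $n^{-1}\sum_jK(X_j)$, with $K$ an arbitrary measurable map into $L_2(T)$. This includes all series and kernel estimates with nonrandom smoothing parameters. Let

$$R_n=\inf_{\hat f}\sup_{f}E\|\hat f-f\|_2^2,$$

and let $L_n$ be the same infimum over linear estimates. The best exponents are

$$\alpha=\sup\{a:L_n=O(n^{-a})\},\qquad\beta=\sup\{b:R_n=O(n^{-b})\}.$$

**Theorem 6.1.** *Let $m>1/2$.*

*i) If (1.1) holds and $F(m,\theta)$ has more than one member, then*

$$\alpha=\frac{2m}{2m+d},\qquad\beta=\frac{2p}{2p+d}\qquad\text{for some }\ 0\le d\le1,\quad m\le p\le m+\tfrac12. \tag{1.2}$$

*ii) For every such $d$ and $p$, there is a complete orthonormal system on an interval, satisfying (1.1), for which (1.2) holds for all sufficiently large $\theta$. If $d>0$, then $L_n\asymp n^{-\alpha}$ and $R_n\asymp n^{-\beta}$. The interval is bounded if $d>2-2m$.*

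In particular, Wahba's exponent can be the best one for linear estimates and still be improved by nonlinear ones. The improvement can reach $(2m+1)/(2m+2)$, and never goes further.

Part i) rests on a general inequality, which is the main result of this paper. Let $F$ be any convex set of densities on $T$, and let $A$ be an affine map from $F$ into a separable Hilbert space $\mathcal E$. Thus $Af$ may be $f$, a derivative of $f$, or the unknown in a deconvolution problem. Define $R_n$ and $L_n$ as before for the estimation of $Af$, with $K$ taking values in $\mathcal E$. The Kolmogorov widths are

$$w_N=\inf_P\sup_{f\in F}\|Af-PAf\|,$$

where $P$ runs over orthogonal projections of rank at most $N$.

**Theorem 3.1.** *For every convex $F$, affine $A$, positive integers $n,n',N$, and $0<\varepsilon<1$,*

$$L_n\le w_N^2+c_\varepsilon\Big\{\frac{n'}{n}+\frac{2N}{\varepsilon^2}\log\frac n\varepsilon\Big\}R_{n'},\qquad c_\varepsilon=\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)^2. \tag{1.3}$$

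No symmetry or compactness of $F$ is assumed, and the densities need not be bounded above or below. The proof starts from a prior that is unfavorable for linear estimates and perturbs its mixing weights by Gaussian variables. Clipping the weights turns this phoney prior into a genuine one, at a cost of $N\log n$.

We now describe earlier work. For the trigonometric system, Efroimovich and Pinsker [6], following Pinsker [11], found the exact minimax constant, and linear estimates attain it. Kazashi and Nobile [10] give upper bounds in reproducing kernel spaces and discuss their optimality for Korobov spaces. Belomestny, Comte and Genon-Catalot [1] show that Hermite series can have variance of order $\sqrt N/n$, so the first effect above is known to occur.

That linear estimates can be inferior is also known. The mechanism in our examples is the $\ell_1$ body of Donoho, Liu and MacGibbon [5]. A loss of half a derivative occurs for Besov classes with integrability index one, see Donoho, Johnstone, Kerkyacharian and Picard [3]. What we add is that positivity alone can cause this loss within a Hilbert ball, and that no convex class with widths $O(N^{-m})$ can do worse.

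For general convex classes, Yang and Barron [18] and Shrotriya and Neykov [14] obtain the minimax rate from $L_2$ entropy. Their results require finite measure, bounded densities, and a member bounded away from zero. For real valued $A$, linear estimates are minimax up to a constant under mild conditions, by Donoho and Liu [4] and Polyanskiy and Wu [12]. Applied to each coordinate, that result gives $L_n\le w_N^2+CNR_n$, which yields nothing beyond Wahba's exponent on $F(m,\theta)$. Inequality (1.3) replaces $R_n$ here by the risk at sample size $nN\log n$, at the price of a logarithm. Juditsky and Nemirovski [9] prove near optimality of linear estimates in Gaussian noise on sets described by quadratic constraints. Creutzig and Wojtaszczyk [2] study the analogous comparison without noise.

Sections 2 and 3 prove (1.3). Section 4 derives its consequences for rates and exact constants. Section 5 shows that the factor $N\log n$ is sharp, and Section 6 proves Theorem 6.1.

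## 2. Unfavorable priors for linear estimates.

The risk of the linear estimate defined by $K$ is

$$r(K,f)=\Big\|\int Kf-Af\Big\|^2+\frac1n\Big(\int\|K\|^2f-\Big\|\int Kf\Big\|^2\Big)$$

if $K\in L_2(f;\mathcal E)$, and is infinite otherwise. We first need a minimax theorem without compactness.

**Lemma 2.1.** *If $0<c<L_n$, there are $g_1,\ldots,g_M\in F$ and positive weights $\pi_i$ with sum one, such that $\sum_i\pi_ir(K,g_i)\ge c$ for every bounded $K$.*

Proof: Suppose that for each finite $G\subset F$ there is a $K_G$ with $r(K_G,f)\le c$ for all $f\in G$. Since $r(K,f)\ge n^{-1}\int\|K-Af\|^2f$, the functions $K_G$ with $G\ni f$ are bounded in $L_2(f;\mathcal E)$.

Take an ultrafilter on the finite subsets of $F$ that contains every set $\{G:f\in G\}$. Let $K^f$ be the weak limit of $K_G$ in $L_2(f;\mathcal E)$ along it. The function $r(\cdot,f)$ is convex and continuous on this space, so $r(K^f,f)\le c$.

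For bounded $u$, the functional $K\mapsto\int\langle K,u\rangle\min(f,g)$ is continuous on both $L_2(f;\mathcal E)$ and $L_2(g;\mathcal E)$. Hence $K^f=K^g$ almost everywhere on $\{fg>0\}$. By $\sigma$-finiteness, countably many of the sets $\{f>0\}$ cover each of the others up to a null set. The $K^f$ are therefore restrictions of one measurable $K$, and $L_n\le c$, a contradiction.

Thus there are $g_1,\ldots,g_M$ with $\max_ir(K,g_i)>c$ for all $K$. The vectors in $\mathbb R^M$ that dominate $(r(K,g_i))_i$ for some bounded $K$ form a convex set disjoint from $(-\infty,c]^M$. A separating hyperplane gives the weights, and we discard those that vanish. ∎

Given such a prior, put $\bar g=\sum\pi_ig_i$ and $y_i=Ag_i-A\bar g$. Integrals with $\bar g$ in the denominator are taken over $\{\bar g>0\}$. The next lemma diagonalizes a linear Bayes problem of the kind introduced by Whittle [17].

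**Lemma 2.2.** *There are an integer $D\le\dim\operatorname{span}\{y_i\}$, orthonormal vectors $e_1,\ldots,e_D$, positive numbers $v_1,\ldots,v_D$, vectors $W_i\in\mathbb R^D$, and a bounded $K$ with the following properties. With $h_k=\sum_i\pi_iW_{ik}(g_i-\bar g)$,*

$$\sum_i\pi_ir(K,g_i)\le\sum_kv_k, \tag{2.1}$$

$$\sum_i\pi_iW_{ik}\langle y_i,e_k\rangle=\sqrt{v_k}, \tag{2.2}$$

$$\sum_i\pi_iW_{ik}^2+n\int h_k^2/\bar g=1. \tag{2.3}$$

Proof: Let $U\in L_2(\bar g;\operatorname{span}\{y_i\})$ minimize

$$Q(U)=\sum_i\pi_i\Big\|y_i-\int Ug_i\Big\|^2+\frac1n\int\|U\|^2\bar g,$$

and set $Z_i=y_i-\int Ug_i$. The normal equation is

$$U\bar g=n\sum_i\pi_iZ_ig_i. \tag{2.4}$$

So $U$ is bounded, if we set it to zero where $\bar g=0$. Integrating (2.4) gives $\int U\bar g=n\sum\pi_iZ_i$, while $\sum\pi_iy_i=0$ gives $\int U\bar g=-\sum\pi_iZ_i$. Hence $\sum\pi_iZ_i=0$. By (2.4) again,

$$V:=\sum_i\pi_i\,y_i\otimes Z_i=\sum_i\pi_i\,Z_i\otimes Z_i+\frac1n\int (U\otimes U)\,\bar g. \tag{2.5}$$

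Thus $V$ is symmetric and nonnegative, with trace $Q(U)$. Let $v_k$ be its positive eigenvalues and $e_k$ the corresponding eigenvectors. Put

$$W_{ik}=\langle Z_i,e_k\rangle/\sqrt{v_k},\qquad K=A\bar g+U.$$

The average risk of $K$ is at most $Q(U)$, which proves (2.1). Also $h_k=\langle U,e_k\rangle\bar g/(n\sqrt{v_k})$. Computing $\langle Ve_k,e_k\rangle$ from the two expressions in (2.5) now gives (2.2) and (2.3). ∎

## 3. A lower bound for all estimates in terms of the linear risk.

**Lemma 3.1.** *In the notation of Lemma 2.2, for every $n'\ge1$ and $0<\varepsilon<1$,*

$$\sum_{k=1}^Dv_k\le c_\varepsilon\Big\{\frac{n'}n+\frac{2D}{\varepsilon^2}\log\frac n\varepsilon\Big\}R_{n'}.$$

Proof: We may assume $D\ge1$. Put $a_i=\varepsilon|W_i|/\sqrt D$. By (2.3), $\sum\pi_i|W_i|^2\le D$, so $\sum\pi_ia_i\le\varepsilon$.

For $\xi\in\mathbb R^D$, let $u_i(\xi)$ be the point of $[0,2a_i]$ nearest to $a_i+\langle\xi,W_i\rangle$, and define

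$$f^\xi=\bar g+\frac1{1+2\varepsilon}\sum_i\pi_iu_i(\xi)(g_i-\bar g).$$

We have $u_i\ge0$ and $\sum\pi_iu_i\le2\varepsilon$. So $f^\xi$ is a convex combination of $\bar g$ and the $g_i$, and

$$f^\xi\in F,\qquad f^\xi\ge\frac{\bar g}{1+2\varepsilon}\qquad\text{for every }\xi. \tag{3.1}$$

Give $\xi$ the distribution $N(0,\tau^2I)$, where

$$\tau^{-2}=2\varepsilon^{-2}D\log(n/\varepsilon).$$

Let $C_i$ be the event $|\langle\xi,W_i\rangle|\ge a_i$, on which the $i$th weight is clipped. For all $i$ with $W_i\ne0$ it has the same probability,

$$q=P\Big(|N(0,1)|\ge\sqrt{2\log(n/\varepsilon)}\Big)\le\varepsilon/n.$$

Write $\partial_k=\partial/\partial\xi_k$. Almost everywhere, $\partial_ku_i=W_{ik}(1-1_{C_i})$. Let $\psi_k(\xi)=\langle Af^\xi,e_k\rangle$. Since $A$ is affine, (2.2) gives

$$E\,\partial_k\psi_k=\frac{1-q}{1+2\varepsilon}\sqrt{v_k}\ \ge\ \sqrt{v_k/c_\varepsilon}. \tag{3.2}$$

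We next bound the Fisher information. We have

$$\partial_kf^\xi=\frac{h_k-\tilde h_k}{1+2\varepsilon},\qquad\tilde h_k=\sum_i\pi_iW_{ik}1_{C_i}(g_i-\bar g).$$

For any numbers $s_i$, with $\bar s=\sum\pi_is_i$, the Cauchy–Schwarz inequality gives

$$\int\frac{\big(\sum\pi_is_i(g_i-\bar g)\big)^2}{\bar g}=\int\frac{\big(\sum\pi_i(s_i-\bar s)g_i\big)^2}{\bar g}\le\sum\pi_i(s_i-\bar s)^2\le\sum\pi_is_i^2.$$

Therefore $E\int\tilde h_k^2/\bar g\le q\sum_i\pi_iW_{ik}^2$. By the triangle inequality, Cauchy–Schwarz and (2.3),

$$E\int\frac{(h_k-\tilde h_k)^2}{\bar g}\le\Big[\Big(\int\frac{h_k^2}{\bar g}\Big)^{1/2}+\Big(q\sum_i\pi_iW_{ik}^2\Big)^{1/2}\Big]^2\le\frac1n+q.$$

Together with (3.1), this yields

$$I_k:=E\int\frac{(\partial_kf^\xi)^2}{f^\xi}\le\frac{1+\varepsilon}{(1+2\varepsilon)n}\le\frac1n. \tag{3.3}$$

We finish with the van Trees argument [7]. Draw $n'$ observations from $f^\xi$, and let $\hat\psi_k$ be any estimate of $\psi_k$ with finite risk. The score

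$$S_k=\sum_{j=1}^{n'}\partial_k\log f^\xi(X_j)-\xi_k/\tau^2$$

satisfies $ES_k^2=n'I_k+\tau^{-2}$. The functions $\psi_k$ and $f^\xi(t)/\bar g(t)$ are bounded and Lipschitz in $\xi$, uniformly in $t$. We may therefore integrate by parts in $\xi_k$, obtaining $E[(\hat\psi_k-\psi_k)S_k]=E\,\partial_k\psi_k$. By Cauchy–Schwarz, (3.2) and (3.3),

$$E(\hat\psi_k-\psi_k)^2\ge\frac{v_k}{c_\varepsilon(n'/n+\tau^{-2})}.$$

Sum over $k$. The $e_k$ are orthonormal and the prior is supported in $F$, so the sum is a lower bound for $R_{n'}$. ∎

Proof of Theorem 3.1: Let $P$ be an orthogonal projection of rank at most $N$. Apply the three lemmas to the target $PA$, with $\mathcal E$ replaced by the range of $P$. Then $D\le N$, and letting $c$ increase to $L_n(PA)$ gives

$$L_n(PA)\le c_\varepsilon\{n'/n+2\varepsilon^{-2}N\log(n/\varepsilon)\}R_{n'}(PA).$$

Projecting an estimate shows that $R_{n'}(PA)\le R_{n'}(A)$. By orthogonality, $L_n(A)\le L_n(PA)+\sup_f\|Af-PAf\|^2$. Take the infimum over $P$. ∎

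## 4. Convergence rates and constants on convex classes.

**Theorem 4.1.** *Let $F$ be convex and $A$ affine. If $w_N=O(N^{-m})$ for some $m>0$, and $R_n=O(n^{-b})$ for some $0<b\le1$, then*

$$L_n=O\Big(\big[n^{-b}(\log n)^{1-b}\big]^{2m/(2m+1-b)}\Big).$$

Proof: Take $\varepsilon=1/2$ and $n'=n\lceil N\log2n\rceil$ in (1.3). For $n\ge2$,

$$L_n\le CN^{-2m}+C(N\log n)^{1-b}n^{-b}.$$

Choose $N$ of order $[n^b(\log n)^{b-1}]^{1/(2m+1-b)}$. ∎

When the widths decrease quickly, (1.3) also identifies the constant. Asymptotic efficiency of linear estimates is known for particular classes of entire and analytic densities [8, 13]. The next theorem needs no information about the shape of the class beyond convexity.

**Theorem 4.2.** *Let $F$ be convex and $A$ affine and nonconstant.*

*i) $\lim nR_n=\lim nL_n=\sup_nnL_n$, the value $\infty$ being allowed. Thus $R_n=O(1/n)$ implies $L_n/R_n\to1$.*

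*ii) Suppose that $Af=f$, that the densities in $F$ are uniformly bounded, and that $\log(1/w_N)/\log^2N\to\infty$. Then*

$$\frac1{\log X}\sum_{n<X}\frac1n\log\frac{L_n}{R_n}\to0\qquad\text{as }X\to\infty.$$

*Consequently $L_n/R_n\to1$ along a set of integers of logarithmic density one.*

*iii) Suppose that $w_N=O(\exp(-N^\gamma))$ for some $\gamma>0$, and that one of $nL_n$, $nR_n$ is asymptotic to $c(\log n)^\kappa$, with $c>0$ and $\kappa\ge0$. Then so is the other.*

Proof: i) Fix $n$ and $0<c<L_n$. The integer $D$ supplied by Lemmas 2.1 and 2.2 is finite and does not depend on $n'$. Lemma 3.1 gives $nc\le c_\varepsilon\liminf n'R_{n'}$. Let $c\uparrow L_n$ and $\varepsilon\downarrow0$, and use $R_n\le L_n$.

For the other parts we use two facts. First, by (1.3),

$$nL_n\le nw_N^2+(1+\varepsilon)c_\varepsilon\,n'R_{n'}\qquad\text{if }\ n'\ge2\varepsilon^{-3}nN\log(n/\varepsilon). \tag{4.1}$$

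Second, for some $c_0>0$,

$$R_n\ge c_0/n\qquad\text{for all }n. \tag{4.2}$$

To see (4.2), choose $f,g\in F$ with $Af\ne Ag$. The density $\frac{f+g}2+\frac{f-g}{2\sqrt n}$ belongs to $F$ and has $\chi^2$ divergence at most $1/n$ from $\frac{f+g}2$. The two point bound [15, Chapter 2] applies.

ii) Let $B$ bound the densities. Given a large integer $X$, let $N$ be the least positive integer with $w_N^2\le X^{-3}$, and let $J=\lceil2\varepsilon^{-3}N\log(X/\varepsilon)\rceil$. The assumption on the widths makes both $\log N$ and $\log J$ of order $o(\sqrt{\log X})$. In particular, $J\le X$ for large $X$.

Projection estimates give $L_n\le w_N^2+BN/n$. Hence $u(x)=\log(\lfloor x\rfloor R_{\lfloor x\rfloor})$ lies between $\log c_0$ and $\log(BN+1)$ for $1\le x\le X^2$.

Apply (4.1) with $n=\lfloor x\rfloor$ and $n'=\lfloor Jx\rfloor$. Using (4.2), we get, uniformly for $1\le x\le X$,

$$0\le\log(L_n/R_n)\le\log[(1+\varepsilon)c_\varepsilon]+o(1)+u(Jx)-u(x).$$

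Moreover,

$$\int_1^X[u(Jx)-u(x)]\frac{dx}x=\int_X^{JX}u\,\frac{dx}x-\int_1^Ju\,\frac{dx}x\le\log J\,\log\frac{BN+1}{c_0}=o(\log X).$$

Integrate the preceding inequality against $dx/x$, divide by $\log X$, and let first $X\to\infty$ and then $\varepsilon\to0$. Since $\int_n^{n+1}dx/x\ge1/(2n)$, the stated limit follows. The last assertion follows because the summands are nonnegative.

iii) Take $N=\lceil(\log n)^{1/\gamma}\rceil$, so that $nw_N^2\to0$. Then (4.1) holds for $n'\ge nJ(n)$, where $J(n)$ is a nondecreasing integer sequence bounded by a power of $\log n$.

If the asymptotic form of $nR_n$ is given, take $n'=nJ(n)$. If that of $nL_n$ is given, take $n=\lfloor n'/J(n')\rfloor$. In both cases $\log n'\sim\log n$. Let $\varepsilon\to0$ and use $R_n\le L_n$. ∎

For example, part ii) applies to every convex class, with more than one member, of mixtures of $N(\mu,1)$ densities with $\mu$ in a fixed bounded interval. Taylor expansion in $\mu$ gives $w_N\le C^N/\sqrt{N!}$ for such a class.

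## 5. Remarks on the factor $N\log n$.

If $A$ takes values in $\mathbb R^N$, then $w_N=0$. Inequality (4.1) then says that $nL_n\le(1+o(1))n'R_{n'}$ when $n'/(nN\log n)\to\infty$, uniformly over all convex classes and $n\ge2$. The logarithm arose from clipping, but it cannot be removed by another proof. When $n'/(nN\log n)\to0$, the inequality can fail by an unbounded factor.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. If $n\ge256$ and $\log n\le N\le n^{1/8}$, there are a convex class on a finite set and an affine target in $\mathbb R^N$ such that $0<L_n<\infty$ and*

$$n'R_{n'}\le C\Big(\frac{n'}{nN\log n}\Big)^{1/3}nL_n\qquad\text{for all }n'\ge n.$$

Proof: Let $k=\lfloor\frac18\log_2n\rfloor$ and $q=\lfloor N/k\rfloor$. Since $N/2\le kq\le N$, we may assume $N=kq$. Divide the coordinates into $q$ groups of size $k$. Let $\Omega$ consist of the vectors with entries $\pm1$ on one group and zero elsewhere. Its size $M=q2^k$ satisfies $2N\le M\le n^{1/4}$. Also $\sum_\Omega z=0$ and $\sum_\Omega zz^{\mathsf T}=2^kI$.

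For a probability vector $\omega$ on $\Omega$, put

$$v=\sum_z\omega(z)z,\qquad y(z)=\omega(z)-2^{-k}\langle v,z\rangle.$$

Then $|v_i|\le1$, $|v|^2\le k$, and $|y(z)|\le2$. Set $a=N/\sqrt{kn}\le1/2$.

An observation consists of a label and a sign. With probability $1/2$, the label is a uniform $i\in\{1,\ldots,N\}$ and the sign has mean $av_i$. Otherwise the label is a uniform $z\in\Omega$ and the sign has mean $y(z)/2$. These distributions form a convex class, and the target $v$ is an affine function of the distribution.

*The linear risk.* Write $K(i,\pm1)=c_i\pm t_i$, and let $B$ be the matrix with columns $at_i/(2N)$. The mean of the estimate is $Bv$ plus an affine function of $y$.

Let $\omega$ be a uniformly chosen point mass. Then $v$ has mean zero and covariance $I/q$. It is uncorrelated with $y$, because $E[y(z)v]=(z-z)/M=0$. So the average squared bias is at least $\|B-I\|^2/q$, in the Frobenius norm. Conditioning on the label shows that the variance is at least

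$$\frac3{8Nn}\sum_i|t_i|^2=\frac3{2q}\|B\|^2.$$

Hence $L_n\ge N/(2q)=k/2$.

*A nonlinear estimate.* Let $\kappa=n'/n$. Estimate $v_i$ and $y(z)$ by the rescaled averages $\tilde v_i$ and $\tilde y(z)$ of the signs carrying those labels. Let $\hat v$ be the point nearest to $\tilde v$ in the convex set

$$\big\{u:\ |u|^2\le k,\quad\tilde y(z)+1/M+2^{-k}\langle u,z\rangle\ge0\ \text{ for all }z\in\Omega\big\}.$$

Put $\hat v=0$ if some label is missing or this set is empty.

Consider the event that every label occurs at least half its expected number of times and $\max_z|\tilde y(z)-y(z)|\le1/M$. Since $n'\ge\kappa M^4$, the Chernoff and Hoeffding bounds show that it fails with probability at most $4Me^{-\kappa M/32}$. On this event $v$ belongs to the convex set, and $\hat v-v$ belongs to the nonrandom set

$$\Delta=\big\{x:\langle x,z\rangle\le2^k(\omega(-z)+2/M)\ \text{ for all }z\in\Omega\big\}.$$

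Let $S(\zeta)=\sup_{x\in\Delta}\langle\zeta,x\rangle\ge0$. A uniform sign vector $s\in\{\pm1\}^N$ is a sum of $q$ members of $\Omega$, one from each group. Therefore

$$ES(s)\le\sum_z(\omega(z)+2/M)=3.$$

Condition on labels satisfying the count requirement. The coordinates of $\zeta=\tilde v-v$ are then independent and centered, with $E\zeta_i^4\le C(k/(N\kappa))^2$. Let $\zeta_i'$ be $\zeta_i1_{\{|\zeta_i|\le\lambda\}}$ minus its mean, and let $\zeta''=\zeta-\zeta'$.

Each $\zeta_i'$ is centered and bounded by $2\lambda$, so it is a conditional expectation of $2\lambda s_i$ for a uniform sign $s_i$. By independence and Jensen's inequality, $ES(\zeta')\le6\lambda$. Also $E|\zeta''|^2\le Ck^2/(N\kappa^2\lambda^2)$.

On the good event, the projection satisfies $|\hat v-v|^2\le\langle\zeta,\hat v-v\rangle$, and hence $|\hat v-v|^2\le2S(\zeta')+|\zeta''|^2$. Off that event, $|\hat v-v|^2\le4k$. Taking $\lambda^3=k^2/(N\kappa^2)$ gives

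$$R_{n'}\le C\lambda+16kMe^{-\kappa M/32}\le C'\,\frac k\kappa\Big(\frac\kappa{Nk}\Big)^{1/3}.$$

Since $L_n\ge k/2$ and $k\asymp\log n$, the theorem follows. ∎

## 6. The possible rates in orthogonal series classes.

Proof of Theorem 6.1 i): The class $F(m,\theta)$ is convex and has $w_N^2\le\theta N^{-2m}$. By (1.1), its members are bounded by $\sqrt{\theta M_0}$. The projection estimate with $N$ terms has risk at most $\theta N^{-2m}+N\sqrt{\theta M_0}/n$. With (4.2), this gives

$$\frac{2m}{2m+1}\le\alpha\le\beta\le1.$$

So $\alpha=2m/(2m+d)$ for some $d\in[0,1]$. Theorem 4.1, applied with $b\uparrow\beta$, gives $\alpha\ge2m\beta/(2m+1-\beta)$. Equivalently,

$$\beta\le\frac{2m+1}{2m+1+d}.$$

Together with $\beta\ge\alpha$, this is (1.2). ∎

Proof of Theorem 6.1 ii): Each basis function will have a large part, which sets its noise level, and a small part, through which positivity imposes an $\ell_1$ constraint. Constants may depend on $m,d,p,\theta$, but not on $n$ or $N$.

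*The system.* For $N=2,4,8,\ldots$, define

$$V=N^{2-2m-d},\qquad\ell=N^{d-1},\qquad\delta=N^{-m},\qquad\rho=N^{1/2-p}.$$

The ranges of $m$, $d$ and $p$ imply

$$\delta\le\rho\le\delta\sqrt N\le1,\qquad\delta V^{-1/2}\le\ell\le1,\qquad V^{1/2}\le1/\ell,\qquad\ell V=N^{1-2m}. \tag{6.1}$$

Block $N$ consists of two intervals $I_N$ and $J_N$, each of length $V$. Place all the blocks end to end to form $T$. It is bounded if $d>2-2m$. Define

$$G=\ell\ \text{ on }I_N,\qquad G=\delta\rho V^{-1/2}\ \text{ on }J_N.$$

By (6.1), $0<G\le\ell$ on block $N$, and $G$ is bounded and integrable. Put $\phi_1=G/\|G\|_2$ and $f^0=G/\int G$.

Divide $I_N$ into $N$ equal cells. Let $\eta_k$ equal $\sqrt{N/V}$ on the first half of cell $k$, its negative on the second half, and zero elsewhere. Let $s_1,\ldots,s_N$ be the first $N$ Rademacher functions on $J_N$, scaled to have values $\pm V^{-1/2}$. Take an orthogonal matrix $H$ with entries $\pm N^{-1/2}$, and set

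$$\psi_i=\sqrt{1-\delta^2}\sum_kH_{ik}\eta_k+\delta s_i,\qquad i=1,\ldots,N.$$

We suppress the block index. These functions are orthonormal and bounded by $V^{-1/2}$. They integrate to zero on both $I_N$ and $J_N$, so they are orthogonal to $G$. Every unit vector $u$ in their span satisfies

$$\int\frac{u^2}G=\frac{1-\delta^2}\ell+\frac\delta\rho V^{1/2}\le\frac2\ell. \tag{6.2}$$

To complete the system, let $B_N$ be the union of the blocks up to $N$. If $u$ is orthogonal to $G$ and to all the $\psi$'s, then so is $(u-c_NG)1_{B_N}$ for suitable numbers $c_N\to0$. These functions converge to $u$. On $B_N$ we require orthogonality to only finitely many bounded functions, so the bounded solutions are dense among all solutions. The Gram–Schmidt process therefore gives an orthonormal basis $\chi_1,\chi_2,\ldots$ of the complement, each member of which is bounded and supported in some $B_N$.

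Give the $\chi_k$ increasing indices $\nu_k\ge4^k$, so large that

$$\nu_k^{-m}|\chi_k|\le2^{-k}G. \tag{6.3}$$

List the $\psi$'s, block by block, at the remaining indices after $1$. Those of block $N$ receive indices between $N$ and $4N$. On block $N$, the sum in (1.1) is at most $\phi_1^2+N^{1-2m}/V+G^2$, which is uniformly bounded. So (1.1) holds. Fix any $\theta>\|f^0\|_m^2$.

*The effect of positivity.* Let $f\in F(m,\theta)$, with coefficients $c_1,\ldots,c_N$ in block $N$. By (6.3),

$$\Big|f-\sum_ic_i\psi_i\Big|\le CG\qquad\text{on block }N.$$

The $s_i$ take every combination of signs on a set of positive measure. Choosing signs opposite to those of the $c_i$ and using $f\ge0$ gives the first inequality below. Integration gives the second:

$$\sum_i|c_i|\le C\rho,\qquad\int_{I_N\cup J_N}f\le C\ell V. \tag{6.4}$$

Let $\zeta_i$ be the error of the empirical estimate of $c_i$, and put $\sigma^2=\ell/n$. By (6.4), $E\zeta_i^2\le C\sigma^2$. For fixed $q>2$, Rosenthal's inequality gives

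$$E|\zeta_i|^q\le C_q\sigma^q\big[1+(n\ell V)^{1-q/2}\big]\le2C_q\sigma^q\qquad\text{if }N\le n^{1/(2m)}. \tag{6.5}$$

*Upper bounds.* Estimate empirically the coefficients of $\phi_1$ and of the $\chi_k$ with $\nu_k\le n$. Estimate those of the other $\chi_k$ by zero. Since the class is uniformly bounded, this contributes $O(n^{-1}\log n)$ to the risk.

For a linear estimate, keep the empirical coefficients in the blocks $N\le n^{1/(2m+d)}$ and discard the rest. A retained block costs $O(N^d/n)$, and the discarded blocks together cost at most $\theta n^{-2m/(2m+d)}$. For $d>0$, this gives $L_n=O(n^{-2m/(2m+d)})$. For $d=0$, it gives $L_n=O(n^{-1}\log n)$, so $\alpha=\beta=1$ and that case is finished. Assume from now on that $d>0$.

For a nonlinear estimate, put $N_*=n^{1/(2p+d)}$. Keep the blocks $N\le N_*$, at total cost $O(N_*^d/n)=O(N_*^{-2p})$. Discard the blocks $N>n^{1/(2m)}$, at total cost at most $\theta/n$.

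In each remaining block, apply soft thresholding at a level $\lambda$. The error in $c_i$ is then at most $\min(|c_i|,2\lambda)+(|\zeta_i|-\lambda)_+$. By (6.4) and (6.5), the block costs at most $C(\lambda\rho+N\sigma^q\lambda^{2-q})$. With $\lambda=\sigma(N\sigma/\rho)^{1/(q-1)}$, this is at most a constant times

$$\rho\sigma\Big(\frac{N\sigma}\rho\Big)^{1/(q-1)}=N_*^{-2p}\Big(\frac N{N_*}\Big)^{\frac d2-p+\frac{p+d/2}{q-1}}.$$

Since $p>1/2\ge d/2$, we can fix $q$ so that the last exponent is negative. Summing over the blocks gives $R_n=O(n^{-2p/(2p+d)})$.

*Lower bounds.* Put $\tilde\psi_k=\sum_iH_{ik}\psi_i$. These functions are orthonormal, and $\tilde\psi_k=\sqrt{1-\delta^2}\,\eta_k$ on $I_N$. Consider the perturbations

$$u=\pm\delta\psi_i\qquad\text{and}\qquad u=\frac\rho N\sum_k\pm\tilde\psi_k. \tag{6.6}$$

By (6.1), each has $\|u\|_2\le\delta$, and hence $\|u\|_m\le4^m$. Each satisfies $|u|\le\delta V^{-1/2}\le G$ on $I_N$. Its coefficients in the $\psi_i$ have $\ell_1$ norm at most $\rho$, so $|u|\le G$ on $J_N$ as well. Thus, for a small $\varepsilon>0$ independent of $N$, all the functions $f^0+\varepsilon u$ belong to $F(m,\theta)$ and are at least $f^0/2$.

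Take a linear estimate with finite maximum risk. Put $k_i(x)=\langle K(x),\psi_i\rangle$ and $t_i=\int k_i\psi_i$. If some $t_i\le1/2$, the bias at one of the densities $f^0\pm\varepsilon\delta\psi_i$ has norm at least $\varepsilon\delta/2$. Otherwise, Cauchy–Schwarz and (6.2) give, for every $i$,

$$\operatorname{Var}_{f^0}k_i\ge\frac{t_i^2}{\int\psi_i^2/f^0}\ge c\,\ell.$$

Hence $L_n\ge c\min(N^{-2m},N^d/n)$ for every block $N$. Choosing $N\asymp n^{1/(2m+d)}$ gives the lower bound for $L_n$.

Finally, use the second family in (6.6). By (6.2), two of its densities that differ in one sign have $\chi^2$ divergence at most $C\rho^2/(N^2\ell)=CN^{-2p-d}$. For $N\asymp N_*$ this is $O(1/n)$. Assouad's lemma [15, Theorem 2.12] now gives

$$R_n\ge cN(\rho/N)^2=cN^{-2p}\asymp n^{-2p/(2p+d)}.\qquad∎$$

We remark that Wahba's rate is the best one whenever the class contains a density $f^0$, bounded away from zero, with $\|f^0\|_m^2<\theta$. The argument is the standard one. Choose $N$ orthonormal functions of integral zero in the span of $\phi_1,\ldots,\phi_{N+1}$, and add them to $f^0$ with coefficients $\pm\varepsilon N^{-m-1/2}$. By (1.1), for small $\varepsilon$ the sums lie in the class and exceed $f^0/2$. Assouad's lemma then applies with $N\asymp n^{1/(2m+1)}$.

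Theorem 6.1 lists the possible exponents, but does not compute them for a given system. We also do not know whether the logarithm in Theorem 4.1 can be removed for the classes $F(m,\theta)$, although by Theorem 5.1 it is needed in (1.3).
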